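\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Ns}{\mathrm{N}}
\newcommand{\Ta}{\mathrm{T}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The number of switches needed for ISS]{Sharp exponents for the number of switches needed for input-to-state stability of globally Lipschitz switched systems}
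\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article concerns the number of switches that an open-loop switching signal needs in order to make a continuous-time switched nonlinear system input-to-state stable (ISS). Suppose that the finitely many subsystems are globally $L$-Lipschitz in the state, uniformly in the input, and that some switching signal yields ISS. We show that, for every $\kappa>2L$, so does a signal with $O(e^{\kappa t})$ switches up to time $t$. The threshold drops to $3L/2$ if the input is additive and the vector fields have globally Lipschitz derivatives, and to $L$ if the input is additive and acts in all directions of the state space. All three thresholds are sharp: every smaller positive number is the critical exponent of a pair of smooth systems on $\R^3$ of the corresponding kind. For subsystems that are only locally Lipschitz, no universal bound on the number of switches exists.
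\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A \emph{switched system} follows one member of a family of systems at a time, in the order dictated by a \emph{switching signal} \cite{Liberzon}. A theorem on stability under constrained switching describes a class of stabilizing signals, usually by bounding the number of switches and the durations of activation of the subsystems. We ask how generous the bound on the number of switches must be if the class is to contain a signal yielding input-to-state stability (ISS) whenever such a signal exists.

The classical bound is the \emph{average dwell time} condition \cite{HM}, which is affine in the length of the time interval. It gives ISS for families of ISS systems \cite{VCL} and, together with a limit on their activation, accommodates unstable subsystems \cite{ML}. Kundu, Chatterjee and Liberzon \cite{KCL} replaced the affine bound by a function of the starting point and the length of the interval, so that the number of switches may grow faster than affinely; in their example the bound has order $t^{3/2}$. Later work covers asymptotic conditions on the signal \cite{KC}, impulsive systems without average dwell time \cite{MH}, nonlinear supply functions \cite{LTL}, and converse theorems \cite{DT}. These results describe how much switching can be \emph{tolerated}. They do not tell us whether ISS ever \emph{requires} the faster growth introduced in \cite{KCL}, or how much of it.

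Fast switching as a means of stabilization has been studied through averaging. A linear family that can be stabilized by one signal for all initial states can be stabilized by a periodic signal \cite{SunGe}; see \cite{MC} for recent estimates of the period. For nonlinear systems, ISS of a suitable average gives semiglobal practical ISS at high constant frequencies \cite{NT}, and further hypotheses give semiglobal exponential stability \cite{LS}. The works closest to ours are those of Bacciotti and Mazzi \cite{BM}, who construct aperiodic stabilizing rules that may depend on the initial state, and of Maheshwari, Srikant and Chatterjee \cite{MSC}, who obtain local asymptotic stability by increasing the frequency without bound. We know of no earlier estimate, from above or from below, of the growth needed for global ISS of a general Lipschitz family.

We determine the worst-case exponent of this growth. Our contributions are the following.
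\begin{itemize}[label=$\circ$,leftmargin=*]
\item For families that are globally $L$-Lipschitz in the state, we replace any signal that yields ISS by another with $O(e^{\kappa t})$ switches and the same durations of activation up to a bounded error. Here $\kappa$ is any number above $2L$, $3L/2$ or $L$, according to the smoothness of the family and the way the input enters. No Lyapunov function, stable average or information on the ISS gain is assumed.
\item We show that none of the three constants can be lowered, even for two systems on $\R^3$ with bounded derivatives of every order. Our examples can be made ISS, but not by any signal with a polynomial number of switches.
\item We show that under the standing assumptions of \cite{KCL}, which involve only local Lipschitz continuity, the necessary growth can exceed any given function.
\end{itemize}

The problem is set up in \S\ref{s:prelims} and the main results are stated in \S\ref{s:main}. In \S\ref{s:ex} we construct the extremal examples. In \S\ref{s:disc} we return to the setting of \cite{KCL}, and we conclude in \S\ref{s:concl}. The proofs are collected in \S\ref{s:proofs}.

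\smallskip
{\bf Notations}: We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_\infty$ for the essential supremum norm on $[0,+\infty[$, and $\abs{A}$ for the Lebesgue measure of a set $A$. For $s\in\R$ we put $s_\pm:=\max\{\pm s,0\}$. Two positive functions satisfy $F\asymp G$ if $F/G$ and $G/F$ are bounded for large $t$. The classes $\Kinf$ and $\KL$ are as in \cite{KCL}.

\section{Preliminaries}
\label{s:prelims}

Our object is the switched system
\begin{equation}
\label{e:sys}
\dot x(t)=f_{\sigma(t)}\bigl(x(t),v(t)\bigr),\qquad x(0)=x_0\in\R^d,\quad t\ge0.
\end{equation}
The maps $f_i:\R^d\times\R^m\to\R^d$, $i\in\PP=\{1,\dots,N\}$, are locally Lipschitz with $f_i(0,0)=0$, and the input $v$ is measurable and essentially bounded. A switching signal $\sigma:[0,+\infty[\,\to\PP$ is piecewise constant and right continuous, with finitely many switches on bounded intervals. A set $E(\PP)$ of admissible transitions is given, and $\Sig$ is the set of switching signals that use only these. In all our examples $N=2$ and both transitions are admissible.

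\begin{definition}
A signal $\sigma$ is \emph{stabilizing} if \eqref{e:sys} is ISS for $\sigma$, that is, if there are $\beta\in\KL$ and $\chi\in\Kinf$ such that
\begin{equation}
\label{e:iss}
\norm{x(t)}\le\beta(\norm{x_0},t)+\chi(\norm{v}_\infty)\qquad\text{for all $x_0$, $v$ and $t\ge0$.}
\end{equation}
The family is \emph{stabilizable} if $\Sig$ contains a stabilizing signal.
\end{definition}

By causality, this notion of ISS is equivalent to \cite[Definition 2.1]{KCL}. One signal has to serve all initial states and all inputs.

\subsection{Properties of the family of systems}
Fix $L>0$. We distinguish three assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\norm{f_i(\xi,\eta)-f_i(\xi',\eta)}\le L\norm{\xi-\xi'}$ for all $i,\xi,\xi',\eta$.
\item (A1) holds, and $f_i(\xi,\eta)=g_i(\xi)+B_i\eta$, where each $g_i$ has a globally Lipschitz derivative.
\item (A1) holds, and $f_i(\xi,\eta)=g_i(\xi)+B_i\eta$, where each matrix $B_i$ has rank $d$.
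\end{enumerate}
The family in \cite[\S4]{KCL}, for instance, satisfies (A2) for some $L$. To the three assumptions we attach the constants
\[
c_1:=2,\qquad c_2:=\tfrac32,\qquad c_3:=1.
\]
Under (A1) there is $\gamma\in\Kinf$ with $\norm{f_i(\xi,\eta)}\le L(\norm{\xi}+\gamma(\norm{\eta}))$. In particular,
\begin{equation}
\label{e:growth}
\abs{\langle\xi,f_i(\xi,\eta)\rangle}\le L\norm{\xi}\bigl(\norm{\xi}+\gamma(\norm{\eta})\bigr)\qquad\text{for all }i,\xi,\eta.
\end{equation}
Whenever \eqref{e:growth} holds, solutions extend to all of $[0,+\infty[$ from any initial time, and
\begin{equation}
\label{e:apriori}
\norm{x(t)}+\gamma(\norm{v}_\infty)\le e^{L\abs{t-s}}\bigl(\norm{x(s)}+\gamma(\norm{v}_\infty)\bigr)\qquad\text{for all }s,t\ge0.
\end{equation}

\subsection{Properties of the switching signal}
Let $\Ns_\sigma(s,t)$ be the number of switches of $\sigma$ on $]s,t]$, and let $\Ta^\sigma_i(s,t)$ be the measure of the part of $]s,t]$ on which $\sigma=i$.

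\begin{definition}
The \emph{exponent} of a signal $\sigma$ and the \emph{critical exponent} of a stabilizable family are
\[
\kappa(\sigma):=\limsup_{t\to+\infty}\frac{\ln(1+\Ns_\sigma(0,t))}{t},\qquad
\kappa^*:=\inf\{\kappa(\sigma)\mid\sigma\in\Sig\text{ is stabilizing}\}.
\]
\end{definition}

Signals with an average dwell time, and more generally with polynomially many switches, have exponent $0$.

\section{Main Results}
\label{s:main}

We begin with the upper bound.

\begin{theorem}
\label{t:upper}
Let $\nu\in\{1,2,3\}$, let the family satisfy \textup{(A$\nu$)}, and let $\kappa>c_\nu L$. For every stabilizing $\sigma\in\Sig$ there is a stabilizing $\sigma'\in\Sig$ such that, on every interval $]s,t]\subset[0,+\infty[$,
\begin{gather}
\label{e:count}
\Ns_{\sigma'}(s,t)\le10N^3+5N^3\,\frac{e^{\kappa t}-e^{\kappa s}}{\kappa},\\
\label{e:durations}
\abs{\Ta^{\sigma'}_i(s,t)-\Ta^{\sigma}_i(s,t)}\le2\qquad\text{for all }i\in\PP.
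\end{gather}
\end{theorem}

The next theorem shows that the thresholds cannot be lowered, even if the durations of activation may be changed at will.

\begin{theorem}
\label{t:lower}
Let $\nu\in\{1,2,3\}$ and $0<\kappa<c_\nu L$. There is a stabilizable family of two systems on $\R^3$ that satisfies \textup{(A$\nu$)} and has critical exponent $\kappa^*=\kappa$. Its vector fields are $C^\infty$, and each of their partial derivatives of positive order is bounded. Under every signal with $\kappa(\sigma)<\kappa$ the system is therefore not ISS.
\end{theorem}

Both theorems are proved in \S\ref{s:proofs}. Together they give
\[
\sup\{\kappa^*\mid\text{the family is stabilizable and satisfies (A$\nu$)}\}=
\begin{cases}
2L,&\nu=1,\\ \tfrac32L,&\nu=2,\\ L,&\nu=3.
\end{cases}
\]

\begin{remark}
\label{r:envelope}
In \cite[Assumption 2.7]{KCL} the number of transitions of each type on $]r,r+s]$ is bounded by an offset plus a function $\rho(r,s)$ that is continuous and of class $\Kinf$ in $s$. The bound \eqref{e:count} has this form, with
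\[
\rho(r,s)=5N^3e^{\kappa r}(e^{\kappa s}-1)/\kappa .
\]
This one function leaves room for a stabilizing signal in every stabilizable family of $N$ systems that satisfies (A$\nu$), in every dimension. By Theorem~\ref{t:lower}, no function with $\limsup_{t\to+\infty}t^{-1}\ln\rho(0,t)<c_\nu L$ does so for $N=2$, whatever the offsets.
\end{remark}

\begin{remark}
The constants can be read off from the proof. By time $t$ the state may have size $e^{Lt}$, so switching at frequency $e^{\kappa t}$ makes it oscillate with amplitude $e^{(L-\kappa)t}$. Under (A3) the resulting error can be charged to the input, and it only has to vanish. Under (A1) it is charged to the initial state, which costs another factor $e^{Lt}$. Under (A2) we pay the same factor, but on the square of the amplitude. The three conditions are $L-\kappa<0$, $2L-\kappa<0$ and $3L-2\kappa<0$. Since the examples are smooth, more regularity does not help. This is reminiscent of the order barrier for splitting methods with positive steps \cite{Sheng}.
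\end{remark}

\section{Extremal Examples}
\label{s:ex}

One construction serves all three values of $\nu$. We first fix four $C^\infty$ functions on $\R$.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $p$ is convex, with $p(s)=0$ for $s\le0$ and $p(s)=s-1$ for $s\ge2$. Thus $(s-1)_+\le p(s)\le s_+$.
\item $a(s):=2p(s)-s$. This function equals $-s$ for $s\le0$, is negative on $]0,2[$, and equals $s-2$ for $s\ge2$. Also $\max\{-s,s-2\}\le a(s)\le\abs{s}$, so $a\ge-1$.
\item $b(s)=4-4s$ for $s\le2$, $-5\le b\le0$ on $[2,3]$, and $b(s)=0$ for $s\ge3$.
\item $\sat$ is odd, $0\le\sat'\le1$, $\sat(s)=s$ for $\abs{s}\le3$, and $\sat$ is constant on $[4,+\infty[$.
\end{itemize}

Let $\Lambda\ge10$ be a parameter. Let $\phi:\R\to[0,1]$ vanish on $]-\infty,4\Lambda]$ and have the form $\phi(s)=\varphi(\ln s)$ for $s>0$. Here $\varphi$ is smooth and equals $0$ and $1$ on alternate intervals, joined by ramps of a fixed shape with $\abs{\varphi'}\le1/\Lambda$. Define $X$ by
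\begin{equation}
\label{e:X}
\dot X=\bigl(1+\Lambda\phi(X)\bigr)X-2,\qquad X(0)=4\Lambda.
\end{equation}
Then $\frac12\le\frac{d}{dt}\ln X\le\Lambda+1$. We choose the lengths of the intervals one after another, so large that
\begin{equation}
\label{e:irregular}
\liminf_{t\to+\infty}\frac{\ln X(t)}{t}=1,\qquad\limsup_{t\to+\infty}\frac{\ln X(t)}{t}=\Lambda+1.
\end{equation}
Growth rates whose averages do not converge are a classical source of sensitivity to small perturbations, going back to Perron \cite{Perron}.

Put $\kappa_0:=c_\nu\Lambda-2$ and $Q(s):=\sqrt{1+s^2}-1$, and take the remaining data from this table:
\[
\begin{array}{c|cccc}
\nu&m&B&D(s,\eta)&\Delta(s)\\\hline
1&1&0&\sat(s)\sin\eta&s\\
2&1&(1,0,0)^\top&Q(s)&Q(s)\\
3&3&I&Q(s)&Q(s)
\end{array}
\]
In each case $\abs{D(s,\eta)}\le\abs{s}$, and $\Delta$ is convex and increasing on $[0,+\infty[$ with $\Delta(0)=0$. Let $X^{-1}$ be the inverse function of $X$. Let $q\ge0$ be a smooth function that vanishes on $]-\infty,4\Lambda]$ and satisfies
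\begin{equation}
\label{e:q}
q(s)=\epsilon\,\Delta\bigl(s\,e^{-\kappa_0X^{-1}(s)}\bigr)\qquad\text{for }s\ge4\Lambda+1.
\end{equation}
By \eqref{e:X}, the $n$-th derivative of $X^{-1}$ is $O(s^{-n})$ for $n\ge1$. Hence every derivative of $q$ of positive order is bounded, and we scale $q$ so that $0<\epsilon\le1$ and $\abs{q'}\le1$.

The two systems are
\begin{equation}
\label{e:example}
f_i(\xi,\eta)=
\begin{pmatrix}
\Lambda\phi(\xi_1)\xi_1+a(\xi_1)-p(-\xi_2)\\
-\Lambda\phi(\xi_1)\sat(\xi_2)-2a(\xi_2)+b(\xi_1)-q(\xi_1)+D(\xi_3,\eta)\\
-\Lambda\xi_3+(-1)^ip(\xi_1)
\end{pmatrix}+B\eta,
\end{equation}
where $i=1,2$. At zero input they have the common equilibrium $x^{\mathrm e}=(0,4,0)$. Stability refers to this point, which a translation moves to the origin.

Each partial derivative of $f_i$ of positive order is bounded. The Jacobian with respect to $\xi$ is $\operatorname{diag}(\Lambda\phi,-\Lambda\phi\sat',-\Lambda)$ plus a matrix that is bounded independently of $\Lambda$, because $\Lambda\abs{s\phi'(s)}\le1$ and $\abs{q'}\le1$. So the family satisfies (A$\nu$) with Lipschitz constant $\Lambda+C_0$, where $C_0$ does not depend on $\Lambda$.

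The mechanism is as follows. The coordinate $x_1$ escapes to infinity as long as $x_2$ stays positive. The drift $-q$ eventually makes $x_2$ negative, and this turns the solution back. But switching makes $x_3$ oscillate, and $D$ converts the oscillation into a push against $q$. The next two lemmas make this precise.

\begin{lemma}
\label{l:mean}
The mean system $\dot x=f_0(x,v)$, where $f_0:=(f_1+f_2)/2$, is ISS.
\end{lemma}

\begin{lemma}
\label{l:escape}
If $\Ns_\sigma(0,t)=O(e^{\kappa_0t})$, then the switched system generated by \eqref{e:example} and $\sigma$ has an unbounded solution with $\norm{v}_\infty\le\pi/2$. For $\nu=2,3$ one can take $v\equiv0$.
\end{lemma}

\begin{remark}
The differentiability in (A2) cannot be omitted. In the row $\nu=1$ of the table, replace $D$ by $\abs{\sat(s)}$ and $B$ by $(1,0,0)^\top$. The proofs of both lemmas still apply, with $v\equiv0$ in Lemma~\ref{l:escape}. Hence the threshold for Lipschitz families with additive inputs is $2L$.
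\end{remark}

\section{Discussion}
\label{s:disc}

The subsystems in \cite{KCL} are locally Lipschitz and have Lyapunov-like functions $V_i$ with decay rates $\lambda_i$, negative for non-ISS systems, and with $V_j\le\mu_{ij}V_i$ \cite[Assumptions 2.2 and 2.4]{KCL}. A family of non-ISS systems that obeys \eqref{e:growth} meets these assumptions with $V_i(\xi)=\norm{\xi}^2$, $\lambda_i=-3L$ and $\mu_{ij}=1$. This covers the families of Theorem~\ref{t:lower}. It also covers the following ones, so Theorem~\ref{t:upper} has no analog at that level of generality.

\begin{proposition}
\label{p:nobound}
Let $H:[0,+\infty[\,\to[1,+\infty[$ be nondecreasing. There is a stabilizable family $f_i(\xi,\eta)=g_i(\xi)+\eta$, $i=1,2$, on $\R^2$, locally Lipschitz and satisfying \eqref{e:growth} with $L=3$, for which no signal with $\Ns_\sigma(0,t)=O(H(t))$ is stabilizing.
\end{proposition}

\begin{remark}
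The sufficient condition of \cite[Theorem 3.1]{KCL} does not reach the situations in which fast growth is needed. Suppose that all $\mu_{ij}\ge1$. Its inequality (3.1) then forces the set $\PP_S$ of ISS subsystems to be nonempty, since otherwise the left side is nonnegative while the right side tends to $-\infty$. A constant signal is therefore stabilizing. Moreover, combining that inequality with \cite[Assumption 2.7]{KCL} gives, for some constant $C$,
\[
\sum_{(i,j)\in E(\PP)}(\ln\mu_{ij})\,\Ns_{ij}(s,t)\le C+\sum_{j\in\PP_S}\lambda_j\Ta^\sigma_j(s,t)\le C+(t-s)\max_{j\in\PP_S}\lambda_j,
\]
where $\Ns_{ij}$ counts the transitions from $i$ to $j$. So every transition with $\mu_{ij}>1$ still obeys an affine bound. In our examples no subsystem is ISS, as must be the case when switching is needed at all.
\end{remark}

\begin{remark}
Our lower bounds are consistent with the semiglobal and local results of \cite{NT,LS,MSC}. The escaping solutions start far from the equilibrium, at a distance that depends on the signal. The cost that we measure is that of using a single signal on the whole state space.
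\end{remark}

\section{Concluding remarks}
\label{s:concl}

Faster than affine growth of the number of switches is sometimes indispensable for ISS. For globally Lipschitz families the worst case is exponential, with exponent $2L$, $3L/2$ and $L$ under (A1), (A2) and (A3), respectively. We have not determined whether a single family attains the endpoint $c_\nu L$, or whether the same constants hold in dimensions one and two.

\section{Proofs}
\label{s:proofs}

\subsection{The upper bound}
The first lemma transfers ISS from one signal to another. Its part (a) absorbs errors into the initial state, a device also found in the infinite-time relaxation theorem of Ingalls, Sontag and Wang \cite{ISW}.

Assume \eqref{e:growth}. Let $\sigma,\sigma'$ be switching signals, and let $0=t_0<t_1<\cdots$ tend to $+\infty$ with $h_k:=t_{k+1}-t_k\le1$. Put $I_k:=[t_k,t_{k+1}[$. Suppose that to each input $v$ we have assigned an input $u$ with $\norm{u}_\infty\le\norm{v}_\infty$. Let $x$ be the solution for $(\sigma',v)$ from $x_0$, and let $w_k$ be the solution for $(\sigma,u)$ with $w_k(t_k)=x(t_k)$. Define
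\begin{align*}
e_k(r)&:=\sup\bigl\{\norm{x(t_{k+1})-w_k(t_{k+1})}\bigm|\norm{x_0}\le r,\ \norm{v}_\infty\le r\bigr\},\\
R_k(r)&:=e^{Lt_{k+1}}\bigl(r+\gamma(r)\bigr).
\end{align*}
By \eqref{e:apriori}, the solutions $x$ and $w_k$ in this supremum have norm at most $R_k(r)$ on $I_k$. In particular $e_k(r)\le2R_k(r)$.

\begin{lemma}
\label{l:transfer}
If $\sigma$ is stabilizing, then so is $\sigma'$ in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item \textup{(A1)} holds, and $\sum_ke^{Lt_{k+1}}e_k(r)<+\infty$ for every $r>0$.
\item $f_i(\xi,\eta)=g_i(\xi)+B_i\eta$ with all $B_i$ of rank $d$, and $(h_k^{-1}+L_k(r))e_k(r)\to0$ as $k\to+\infty$ for every $r>0$. Here $L_k(r)$ is the least common Lipschitz constant of the $g_i$ on the ball $\norm{\xi}\le3R_k(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta,\chi$ be as in \eqref{e:iss} for $\sigma$. Put $\chi_0(r):=e^L(\chi(2r)+\gamma(r))$ and
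\[
\omega(r,t):=\sup\bigl\{\bigl(\norm{x(s)}-\chi_0(\norm{v}_\infty)\bigr)_+\bigm|s\ge t,\ \norm{x_0}\le r,\ \norm{v}_\infty\le r\bigr\}.
\]
It suffices to show that
\begin{equation}
\label{e:omega}
\omega\text{ is finite},\qquad\lim_{t\to+\infty}\omega(r,t)=0\text{ for each }r,\qquad\lim_{r\to0}\omega(r,0)=0.
\end{equation}
Indeed, $\omega$ is monotone in each argument, so $\beta_0(r,t):=re^{-t}+\int_1^2\omega(sr,t)\,ds$ is then a majorant of class $\KL$. Taking $r=\max\{\norm{x_0},\norm{v}_\infty\}$ gives
\[
\norm{x(t)}\le\beta_0(\norm{x_0},t)+\beta_0(\norm{v}_\infty,0)+\chi_0(\norm{v}_\infty).
\]
In the rest of the proof $\norm{x_0}\le r$ and $\norm{v}_\infty\le r$.

(a) The functions $w_k$ and $w_{k+1}$ solve the same equation and differ by at most $e_k(r)$ at time $t_{k+1}$. Gronwall's inequality, applied backward in time, gives $\norm{w_{k+1}(0)-w_k(0)}\le e^{Lt_{k+1}}e_k(r)$. Since $w_0(0)=x_0$,
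\[
\norm{w_k(0)}\le R(r):=r+\sum_je^{Lt_{j+1}}e_j(r).
\]
By dominated convergence, $R(r)\to0$ as $r\to0$. Applying \eqref{e:iss} to $w_k$ gives $\norm{x(t_k)}\le\beta(R(r),t_k)+\chi(\norm{v}_\infty)$. With \eqref{e:apriori} on $I_k$ we obtain $\omega(r,t)\le e^L\beta(R(r),(t-1)_+)$, which proves \eqref{e:omega}.

(b) Fix $n$. On $[0,t_n]$ let $\tilde x$ be the zero-input solution for $\sigma$ that ends at $x(t_n)$. By \eqref{e:apriori}, $\norm{\tilde x(0)}\le e^{2Lt_n}(r+\gamma(r))$. On $I_k$, $k\ge n$, put
\[
\tilde x(t):=w_k(t)+\frac{t-t_k}{h_k}\bigl(x(t_{k+1})-w_k(t_{k+1})\bigr).
\]
Then $\tilde x$ is locally absolutely continuous, and $\tilde x(t_k)=x(t_k)$ for $k\ge n$. On $I_k$ the residual $\dot{\tilde x}-f_\sigma(\tilde x,u)$ has norm at most $(h_k^{-1}+L_k(r))e_k(r)$. Using right inverses of the $B_i$, we see that $\tilde x$ is a solution for $\sigma$ with an input of norm at most $\norm{v}_\infty+\delta_n(r)$. Here $\delta_n(r)$ is finite, is nondecreasing in $r$, and tends to $0$ as $n\to+\infty$. Now \eqref{e:iss} and \eqref{e:apriori} give
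\begin{align*}
\omega(r,t)&\le e^L\beta\bigl(e^{2Lt_n}(r+\gamma(r)),(t-1)_+\bigr)+e^L\chi(2\delta_n(r))\qquad\text{for }t\ge t_n,\\
\omega(r,0)&\le e^{Lt_n}(r+\gamma(r))+\omega(r,t_n).
\end{align*}
Choosing first $n$ large, and then $t$ large or $r$ small, proves \eqref{e:omega}.
\end{proof}

We always use this lemma with inputs $u$ for which
\begin{equation}
\label{e:match}
\int_{I_k}f_{\sigma(t)}(\xi,u(t))\,dt=\int_{I_k}f_{\sigma'(t)}(\xi,v(t))\,dt\qquad\text{for all $\xi$ and $k$.}
\end{equation}
Under (A1), both $x$ and $w_k$ have speed at most $LR_k(r)$ on $I_k$. Freezing the state at $x(t_k)$ in their integral equations and using \eqref{e:match}, we get
\begin{equation}
\label{e:first}
e_k(r)\le L^2R_k(r)h_k^2.
\end{equation}

To gain an order we also match iterated integrals, as in numerical schemes for control systems \cite{GK}. For a signal $\sigma$ on a bounded interval $I$, put
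\[
T_i:=\abs{\{t\in I\mid\sigma(t)=i\}},\qquad T_{ij}:=\abs{\{(s,t)\in I^2\mid s<t,\ \sigma(s)=i,\ \sigma(t)=j\}}.
\]

\begin{lemma}
\label{l:compress}
Let $\sigma\in\Sig$, $I=[t',t''[$ and $\varepsilon>0$. There is a signal on $I$ with admissible transitions and at most $5N^3$ intervals of constancy that begins and ends with the same indices as $\sigma|_I$, has the same numbers $T_i$, and has the same numbers $T_{ij}$ up to an error $\varepsilon$.
\end{lemma}

\begin{proof}
Write $\sigma|_I$ as a word $i_1\cdots i_n$ with holding times $s_1,\dots,s_n$. We have $T_{ii}=T_i^2/2$. For $i\ne j$ we have $T_{ij}+T_{ji}=T_iT_j$, and $T_{ij}$ is the sum of $s_ls_{l'}$ over all $l<l'$ with $i_l=i$ and $i_{l'}=j$.

Fix $i$. The vector $(T_i,(T_{ij})_{j\ne i})\in\R^N$ is a linear combination, with the coefficients $s_l$ for $i_l=i$, of vectors that depend only on the other holding times. By Carath\'eodory's theorem for cones, we may replace these coefficients by nonnegative ones, at most $N$ of them positive, without changing the vector. By the identities above, none of the numbers $T_j$, $T_{jj'}$ changes. After doing this for each $i$ in turn, at most $N^2$ holding times are positive.

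Mark the positions with positive holding time, and also the positions $1$ and $n$. Consider a maximal block of unmarked positions. If $i_l=i_{l'}$ for some $l<l'$ in the block, delete the positions $l+1,\dots,l'$. This creates no new type of transition, and repeating it leaves at most $N$ letters in the block. The word now has at most $(N^2+2)+(N^2+1)N\le5N^3$ letters.

Finally, give each letter with zero holding time a small positive time, taken from a letter with the same index $i$ and positive holding time. Such a letter exists because $T_i>0$. The $T_i$ are unchanged, and by continuity the $T_{ij}$ change by at most $\varepsilon$ if the transferred times are small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $t_k:=\kappa^{-1}\ln(1+\kappa k)$. Then
\begin{equation}
\label{e:grid}
h_k\le e^{-\kappa t_k}\le1,\qquad\sum_kh_ke^{-\delta t_k}\le e^\delta\int_0^{+\infty}e^{-\delta t}\,dt<+\infty\quad\text{for }\delta>0.
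\end{equation}
Define $\sigma'$ on each $I_k$ by Lemma~\ref{l:compress} with $\varepsilon=h_k^3$. At the times $t_k$ it makes the same transitions as $\sigma$, so $\sigma'\in\Sig$. An interval $]s,t]$ meets at most $2+(e^{\kappa t}-e^{\kappa s})/\kappa$ of the $I_k$, which gives \eqref{e:count}. Only the first and last of these contribute to the difference in \eqref{e:durations}, which proves that estimate.

The subsets of $I_k$ on which $\sigma=i$ and $\sigma'=i$ are finite unions of intervals of the same total length. Hence there is a bijection $\pi$ of $I_k$, piecewise a translation, with $\sigma=\sigma'\circ\pi$. Setting $u:=v\circ\pi$ on each $I_k$ gives \eqref{e:match} and $\norm{u}_\infty=\norm{v}_\infty$. Below, implied constants may depend on $r$ and the family, but not on $k$.

\emph{Case $\nu=1$.} By \eqref{e:first}, $e^{Lt_{k+1}}e_k(r)=O(h_ke^{(2L-\kappa)t_k})$. This is summable by \eqref{e:grid}, so Lemma~\ref{l:transfer}(a) applies.

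\emph{Case $\nu=2$.} Put $\xi=x(t_k)$. For $t\in I_k$ we have $\norm{x(t)-\xi}=O(h_ke^{Lt_k})$, and therefore
\begin{align*}
x(t)-\xi&=\int_{t_k}^tg_{\sigma'(s)}(\xi)\,ds+O(h_k+h_k^2e^{Lt_k}),\\
g_j(x(t))&=g_j(\xi)+g_j'(\xi)(x(t)-\xi)+O(h_k^2e^{2Lt_k}),
\end{align*}
where the Jacobian $g_j'$ has norm at most $L$. With $T_{ij}$ computed for $\sigma'$ on $I_k$, integration gives
\[
x(t_{k+1})=\xi+\int_{I_k}f_{\sigma'(t)}(\xi,v(t))\,dt+\sum_{i,j}T_{ij}\,g_j'(\xi)g_i(\xi)+O(h_k^2+h_k^3e^{2Lt_k}).
\]
The same expansion holds for $w_k$, with $(\sigma,u)$ in place of $(\sigma',v)$. The integrals agree by \eqref{e:match}, and the sums differ by $O(h_k^3e^{Lt_k})$. Consequently,
\[
e^{Lt_{k+1}}e_k(r)=O\bigl(h_ke^{(L-\kappa)t_k}+h_ke^{(3L-2\kappa)t_k}\bigr).
\]
This is summable because $\kappa>3L/2$, so Lemma~\ref{l:transfer}(a) applies.

\emph{Case $\nu=3$.} By \eqref{e:first}, $(h_k^{-1}+L)e_k(r)=O(e^{(L-\kappa)t_k})\to0$, so Lemma~\ref{l:transfer}(b) applies.
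\end{proof}

\subsection{The lower bounds}
We use the following result of Sontag and Wang \cite[Theorem 1]{SW}. A time-invariant system with locally Lipschitz right-hand side is ISS if its equilibrium $x^{\mathrm e}$ is locally asymptotically stable at zero input and it has the \emph{limit property}: for some $\alpha\in\Kinf$, every solution satisfies $\inf_{t\ge0}\norm{x(t)-x^{\mathrm e}}\le\alpha(\norm{v}_\infty)$.

\begin{proof}[Proof of Lemma \ref{l:mean}]
Along a solution we abbreviate $\phi(x_1)$, $q(x_1)$ and $D(x_3,v)$ to $\phi$, $q$ and $D$, and we write $\varrho:=\norm{(x_1,x_2)}$. Fix $r>0$ and put $M:=4\Lambda+2r+10$.

\emph{Claim: every solution of the mean system with $\norm{v}_\infty\le r$ satisfies $\varrho<100M$ at arbitrarily large times.}

In the mean system $\dot x_3=-\Lambda x_3+(Bv)_3$, so eventually $\abs{D}\le\abs{x_3}\le r$. From then on,
\begin{equation}
\label{e:coarse}
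\begin{aligned}
\dot x_1&=\Lambda\phi x_1+\abs{x_1}-(x_2)_-+d_1,\\
\dot x_2&=-2\abs{x_2}+4(x_1)_--q+d_2,
\end{aligned}
\qquad\abs{d_1},\abs{d_2}\le M.
\end{equation}
Suppose that the claim fails. We consider only times so large that \eqref{e:coarse} and $\varrho\ge100M$ hold. Recall that $\phi=q=0$ where $x_1\le0$.

\emph{Step 1: the solution avoids the sector $\mathcal C:=\{0\le x_2\le-8x_1\}$.} In $\mathcal C$ we have $-x_1\ge100M/\sqrt{65}>12M$. On the edge $x_2=0$ we have $\dot x_2\ge4\abs{x_1}-M>M$. On the other edge, $\frac{d}{dt}(x_2+8x_1)\le-4\abs{x_1}+9M<-M$. A solution that meets $\mathcal C$ thus stays there forever. This is impossible, because $\dot x_1\ge11M$ in $\mathcal C$.

\emph{Step 2: it avoids the quadrant $\{x_1\le0,\ x_2\le0\}$.} There,
\[
x_1\dot x_2-x_2\dot x_1\le-(4x_1^2-3x_1x_2+x_2^2)+\sqrt2M\varrho\le-\tfrac14\varrho^2+\sqrt2M\varrho\le-\tfrac15\varrho^2.
\]
The solution would turn clockwise at rate at least $1/5$ and reach the negative $x_1$-axis, which lies in $\mathcal C$.

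By Steps 1 and 2, at each time either $x_1>0$ or $x_2>8(x_1)_-$. In both cases $4(x_1)_-\le\abs{x_2}/2$, so
\begin{equation}
\label{e:x2}
\dot x_2\le-\tfrac32\abs{x_2}-q+M.
\end{equation}

\emph{Step 3: $x_2>-M$.} Otherwise \eqref{e:x2} shows that, from some time on, $-x_2$ increases and exceeds a positive multiple of $e^{3t/2}$. By Step 2 we then have $x_1>0$, and
\begin{equation}
\label{e:x1}
\dot x_1\le(1+\Lambda\phi)x_1-\abs{x_2}+M.
\end{equation}
Eventually $\abs{x_2}\ge M+2$, so comparison with \eqref{e:X} gives $x_1(t)\le X(t+C)=O(X(t))$ for some constant $C$. By the first relation in \eqref{e:irregular}, there is a later time at which $\abs{x_2}>(\Lambda+1)x_1+M+1$. While this inequality holds, \eqref{e:x1} gives $\dot x_1\le-1$. Since $\abs{x_2}$ increases, the inequality persists. This contradicts $x_1>0$.

\emph{Step 4: the drift $q$ excludes the remaining possibility.} By Step 3 and \eqref{e:x2}, eventually $\abs{x_2}\le M$. Then $x_1\ge99M$ and $\dot x_1=(1+\Lambda\phi)x_1+O(1)$, with an error of at most $2M$. So $x_1$ grows exponentially, and $1/x_1$ is integrable at infinity. We integrate the relations
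\[
\frac{d}{dt}X^{-1}(x_1)=1+O(1/x_1),\qquad\frac{d}{dt}\ln x_1=1+\Lambda\phi+O(1/x_1).
\]
The first gives $X^{-1}(x_1(t))=t+O(1)$. As $\ln X$ is Lipschitz, it follows that $x_1\asymp X$, and then
\begin{equation}
\label{e:asymp}
q\asymp\Delta\bigl(X(t)e^{-\kappa_0t}\bigr),\qquad\Gamma(t):=\exp\int_0^t(\Lambda\phi-2)\,ds\asymp X(t)e^{-3t}.
\end{equation}

Let $\nu=3$. The function $X(t)e^{-\kappa_0t}$ is unbounded by \eqref{e:irregular}, and its logarithm is Lipschitz. So $\int_t^{t+1}q\,ds$ is unbounded. But \eqref{e:x2} and $\abs{x_2}\le M$ bound this integral by $3M$, a contradiction.

Let $\nu\in\{1,2\}$. Then $(Bv)_2=(Bv)_3=0$ and $D=O(e^{-\Lambda t})$. By \eqref{e:example}, $\dot x_2\le-2+\abs{D}$ when $x_2\ge3$, so eventually $x_2\le3$. In that range $\sat(x_2)\ge x_2$, and always $a(x_2)\ge-x_2$. Therefore $\dot x_2\le(2-\Lambda\phi)x_2-q+\abs{D}$, that is,
\[
\frac{d}{dt}(\Gamma x_2)\le\Gamma\abs{D}-\Gamma q.
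\]
The term $\Gamma\abs{D}=O(e^{-2t})$ is integrable. Since $\kappa_0>\Lambda+1$, the argument of $\Delta$ in \eqref{e:asymp} is bounded, and so
\[
\Gamma q\asymp X(t)^2e^{-(2\Lambda+1)t}\quad\text{if }\nu=1,\qquad
\Gamma q\asymp X(t)^3e^{-(3\Lambda-1)t}\quad\text{if }\nu=2.
\]
Both functions on the right are unbounded by \eqref{e:irregular} and have Lipschitz logarithms, so their integrals diverge. Hence $\Gamma x_2\to-\infty$. However, $x_2$ is bounded, and $\liminf_{t\to+\infty}\Gamma(t)=0$ by \eqref{e:irregular} and \eqref{e:asymp}. This contradiction proves the claim.

\emph{Step 5: the unforced system in the invariant plane $x_3=0$.} Let $U$ be the open disc $\varrho<100M$ for $r=1$. By the claim and compactness, there is $T$ such that every orbit from $\overline U$ lies in $U$ at some time in $[1,T]$. These orbits are thus bounded. Every orbit meets $U$, so all forward orbits are bounded.

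We next find the equilibria. They satisfy $\Lambda\phi x_1+a(x_1)=p(-x_2)$, which excludes $0<x_1<2$. If $x_2\ge0$, then $x_1\in\{0,2\}$ and $2a(x_2)=b(x_1)$. Since $a\ge-1$, this leaves only $(0,4)$. If $x_2=-s<0$, there are three cases.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item If $x_1\le0$, then $x_1=-p(s)$ and $\dot x_2=4+2a(s)>0$.
\item If $2\le x_1\le4\Lambda$, then $\dot x_2\le-2s<0$.
\item If $x_1>4\Lambda$, then $s\ge p(s)\ge x_1-2>2\Lambda$ and $\dot x_2\le4\Lambda-2s<0$.
\end{itemize}
So $(0,4)$ is the only equilibrium, and its eigenvalues are $-1$ and $-2$. A periodic orbit would surround it and hence meet the half-line $\{x_1=0,\ x_2\ge4\}$. This is impossible, because the half-line is invariant and $\dot x_2=-2(x_2-4)$ on it. By the Poincar\'e--Bendixson theorem, every $\omega$-limit set contains $(0,4)$. As this point is asymptotically stable, every planar orbit converges to it.

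\emph{Step 6: conclusion.} At zero input, $x_3$ decays exponentially and perturbs the planar system by at most $\abs{x_3}$. Since the planar linearization is Hurwitz, $x^{\mathrm e}$ is locally asymptotically stable.

Let $\alpha_0(r)$ be the supremum of $\inf_t\norm{x(t)-x^{\mathrm e}}$ over all solutions with $\norm{v}_\infty\le r$. This function is nondecreasing, and it is finite by the claim. For $0<r\le1$, each such solution visits $\overline U\times[-r,r]$. By Step 5, every unforced solution from the compact set $\overline U\times\{0\}$ enters any given open ball around $x^{\mathrm e}$. By compactness and continuous dependence, if $r$ is small then so does every solution from $\overline U\times[-r,r]$ with $\norm{v}_\infty\le r$. Hence $\alpha_0(r)\to0$ as $r\to0$, and $\alpha_0$ has a majorant of class $\Kinf$. This is the limit property, and ISS follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:escape}]
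Choose $K$ with $1+\Ns_\sigma(0,t)\le Ke^{\kappa_0t}$ for all $t$. Put $\ell:=\Lambda+2$ and $A:=2e^{4\ell}$. For $\theta>0$ and $n=0,1,\dots$, define
\[
X_n:=X(n+\theta),\qquad y_n:=AX_ne^{-\kappa_0(n+\theta)}.
\]
Fix $\theta$ so large that $X(\theta)\ge4\Lambda+1$ and, for all $n$,
\begin{equation}
\label{e:theta}
\Lambda y_n\le\frac{X_n}{4},\qquad\frac{8y_n}{X_n}\,Ke^{\kappa_0(n+1)}\le\frac12,\qquad y_n\le3\ \text{ if }\nu=1.
\end{equation}
The last requirement can be met because $\kappa_0>\Lambda+1$ when $\nu=1$.

Set $x_1(t):=X(t+\theta)$, and let $x_3$ solve $\dot x_3=-\Lambda x_3+(-1)^{\sigma(t)}p(x_1)$ with $x_3(0)=0$. Take $v:=\frac\pi2\sgn x_3$ if $\nu=1$, and $v:=0$ otherwise. Then $Bv=0$, and $D$ equals $\sat(\abs{x_3})$ or $Q(x_3)$, so $D\ge0$. Let $x_2$ solve the second equation of the system. We show that $x_2$ remains positive if $x_2(0)$ is large. The first equation then reduces to \eqref{e:X}, so $(x_1,x_2,x_3)$ is an unbounded solution.

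On $[n,n+1]$ we have $p(x_1)\ge X_n/2$. So whenever $\abs{x_3}\le y_n$, the derivative $\dot x_3$ has the sign $(-1)^\sigma$ and modulus at least $X_n/4$. On each interval of constancy of $\sigma$ within $[n,n+1]$, the function $x_3$ thus passes through $[-y_n,y_n]$ at most once, in time at most $8y_n/X_n$. There are at most $Ke^{\kappa_0(n+1)}$ such intervals. By \eqref{e:theta}, $\abs{x_3}>y_n$ on at least half of $[n,n+1]$, whence
\begin{equation}
\label{e:gain}
\int_n^{n+1}e^{\ell s}D\,ds\ge\tfrac12e^{\ell n}\Delta(y_n).
\end{equation}
For $s\in[n+1,n+2]$, the argument of $\Delta$ in \eqref{e:q} at the point $x_1(s)$ is $X(s+\theta)e^{-\kappa_0(s+\theta)}\le e^{2\ell}y_n/A$. By convexity of $\Delta$,
\begin{equation}
\label{e:loss}
\int_{n+1}^{n+2}e^{\ell s}q(x_1(s))\,ds\le e^{\ell(n+2)}\,\frac{e^{2\ell}}{A}\,\Delta(y_n)=\tfrac12e^{\ell n}\Delta(y_n).
\end{equation}
As long as $x_2\ge0$ we have $\sat(x_2)\le x_2$ and $a(x_2)\le x_2$, while $b(x_1)=0$. Hence $\dot x_2\ge-\ell x_2+D-q(x_1)$. Each loss \eqref{e:loss} is covered by the preceding gain \eqref{e:gain}, so
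\[
e^{\ell t}x_2(t)\ge x_2(0)-\int_0^1e^{\ell s}q(x_1(s))\,ds
\]
up to the first zero of $x_2$. If $x_2(0)$ exceeds the last integral, there is no such zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We first check that the family \eqref{e:example} is stabilizable. Adjoin $f_0$ to it; (A1) still holds with constant $\Lambda+C_0$. By Lemma~\ref{l:mean}, the signal $\sigma\equiv0$ is stabilizing. Use the times $t_k$ from the proof of Theorem~\ref{t:upper}, with any parameter larger than $2(\Lambda+C_0)$ in place of $\kappa$. Let $\sigma'$ equal $1$ on the first half of each $I_k$ and $2$ on the second half. Since $f_2-f_0=f_0-f_1$ does not depend on the input, \eqref{e:match} holds with $u=v$. By \eqref{e:first}, \eqref{e:grid} and Lemma~\ref{l:transfer}(a), $\sigma'$ is stabilizing.

The critical exponent $\kappa^*_\Lambda$ of \eqref{e:example} is therefore finite, and $\kappa^*_\Lambda\ge c_\nu\Lambda-2$ by Lemma~\ref{l:escape}. Multiply both vector fields by $\kappa/\kappa^*_\Lambda$. This rescales time, so the new family is stabilizable with critical exponent $\kappa$. Its Lipschitz constant is at most
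\[
\kappa\,\frac{\Lambda+C_0}{c_\nu\Lambda-2},
\]
which is less than $L$ for large $\Lambda$ because $\kappa<c_\nu L$. The remaining properties are unaffected by the rescaling.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:nobound}]
Choose a smooth nonincreasing function $\psi:\R\to\,]0,\frac1{10}]$, constant on $]-\infty,0]$, with $\abs{\psi'}\le\frac1{10}$ and $\sum_{n\ge0}H(n+1)\psi(n/2)<+\infty$. In the coordinates $\xi=e^s(\cos\vartheta,\sin\vartheta)$, define $g_i$ by
\[
\dot s=1-2\cos2\vartheta,\qquad\dot\vartheta=\sin\vartheta+\frac{(-1)^i}{\psi(s)},\qquad i=1,2,
\]
and $g_i(0)=0$. The mean $g_0:=(g_1+g_2)/2$ is positively homogeneous of degree one and smooth away from the origin, hence globally Lipschitz. The difference $g_i-g_0$ is smooth, being linear near the origin. So the $g_i$ are locally Lipschitz, and \eqref{e:growth} holds with $L=3$ and $\gamma(r)=r$.

\emph{The family is stabilizable.} The function $V:=e^{s+4\cos\vartheta}$, with $V(0):=0$, is globally Lipschitz and comparable to $\norm{\xi}$. It satisfies $\dot V=-V$ along $g_0$. Hence $\dot V\le-V+C\norm{v}$ almost everywhere along $\dot x=g_0(x)+v$, and this system is ISS.

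Let $\ell_n\ge1$ be a Lipschitz constant of $g_0,g_1,g_2$ on the ball of radius $e^{4n}$. Divide $[n,n+1[$ into equal intervals $I_k$ of length $h_k\le e^{-5n}\ell_n^{-2}$, and define $\sigma$, $\sigma'$ and $u$ on these intervals as in the preceding proof. Fix $r$. For large $n$ and $I_k\subset[n,n+1[$ we have $3R_k(r)\le e^{4n}$, so $L_k(r)\le\ell_n\le h_k^{-1}$. The speeds of $x$ and $w_k$ on $I_k$ are at most $2\ell_ne^{4n}$. Therefore \eqref{e:match} gives $e_k(r)\le2\ell_n^2e^{4n}h_k^2\le2e^{-n}h_k$. By Lemma~\ref{l:transfer}(b), $\sigma'$ is stabilizing.

\emph{Signals with $\Ns_\sigma(0,t)\le KH(t)$ are not stabilizing.} Take $v\equiv0$ and put $Z:=s+(-1)^\sigma\psi(s)\sin2\vartheta$. Then $\abs{Z-s}\le\frac1{10}$. Between switches,
\[
\dot Z=1+(-1)^\sigma\bigl(\psi'(s)\,\dot s\sin2\vartheta+2\psi(s)\cos2\vartheta\sin\vartheta\bigr)\ge\tfrac12,
\]
and at a switch $Z$ drops by at most $2\psi(s)$. By dominated convergence we can choose $s_0\ge1$ with
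\[
2K\sum_{n\ge0}H(n+1)\,\psi(s_0-1+n/2)\le\tfrac12.
\]
Start with $s(0)=s_0$. As long as $s(t)\ge s_0-1+t/2$, the drops of $Z$ add up to at most $\frac12$, and so $s(t)\ge s_0-\frac7{10}+t/2$. By continuity of $s$, these inequalities hold for all $t$. The solution is unbounded.
\end{proof}

\end{document}
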